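# Checking robust compatibility of control barrier functions on tree-like and lattice networks at a cost linear in their size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several control barrier functions (CBFs) can share one controller only if, at every safe state, some admissible input meets all of their conditions. Grid refinement can check this for Lipschitz data, but its cost is exponential in the state dimension. We propose to sample the Lagrange multipliers together with the states, and to eliminate both along the interconnection structure. Consider a network of subsystems with uniformly bounded Lipschitz data and individual compact convex input sets. If its degree and treewidth are bounded, compatibility with a margin $\eta$ is verified or falsified by a number of small convex programs that is linear in the network size and polynomial in $1/\eta$. On a $D$-dimensional lattice, $D\ge2$, with margin $\eta$ on a box containing the safe set, verification costs $\exp(O(\eta^{-(D-1)}))$ per subsystem. This order is optimal under the Gap Exponential Time Hypothesis. On general sparse networks the problem is coNP-hard even at a constant margin.

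## I. Introduction

Control barrier functions turn a state constraint into an inequality that is affine in the input, so that safety can be enforced online by a quadratic program [2]. In a networked system this program has many rows, and neighboring rows compete for the same bounded actuators. Before deployment one would like to know that it is feasible throughout the safe set, that is, that the CBFs are compatible.

Sum-of-squares certificates for this property are available for polynomial data [3], [4], and closed-form conditions are known for box constraints [5]. Sufficient conditions that extend feasibility from vertices to their convex hull are given in [6], and bound propagation for neural CBFs is developed in [7]. For networks, [8] characterizes feasibility at a given state, while [9] builds barrier functions under a sufficient small-gain condition. On the negative side, exact verification of control invariance of polytopes is coNP-complete [10].

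Closest to our work is the grid refinement algorithm of Tan and Dimarogonas [1], which needs only Lipschitz constants. Their Theorem 1 states that its answer is correct and that it terminates if the input set is bounded and the CBFs have robustness level $\eta>0$ on a bounding box. It also bounds the robustness level from above when the refinement is stopped early. The termination proof uses cubes of size proportional to $\eta$, which means on the order of $\eta^{-n}$ cubes for $n$ states. The authors note that this confines the method to small $n$.

In this paper we strengthen that theorem and remove the exponential dependence on $n$ for two classes of networks. We show that

1. for given class $\mathcal K$ functions and compact convex input sets, compatibility with a margin can be verified and falsified at a cost whose exponent is set by the width of a tree decomposition instead of $n$, and verification also terminates for unbounded closed convex input sets;
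2. on $D$-dimensional lattice networks with uniformly bounded data, the termination hypothesis of [1] allows verification at cost $\exp(O(\eta^{-(D-1)}))$ per subsystem; and
3. this order is optimal under the Gap Exponential Time Hypothesis (Gap-ETH), while sparsity alone leaves the problem coNP-hard at a constant margin.

To our knowledge, these are the first size-linear guarantees for this problem that cover every instance of the class with a margin.

Several of our tools are borrowed. Dualizing the inner problem is standard in two-stage robust optimization [11]. Elimination along a tree is nonserial dynamic programming [12], and Bienstock and Muñoz [13] combine treewidth with discretization for polynomial optimization. Their error is proportional to the $\ell_1$ norm of the objective, whereas we need an error that does not grow with the network. We also use shifting [14], [15], the averaging of local solutions of max-min programs [16], and randomly shifted dissections [17]. Nonuniform precision on such a dissection gave a Gap-ETH-tight scheme for the traveling salesman problem in [18]. Our lower bound follows the strategy of [19], [20], where gap problems are embedded in grids to treat discrete and geometric optimization.

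## II. Preliminaries

*Notation*: Distances and Lipschitz constants refer to the $\ell_\infty$ norm. The subvector of $x$ with indices in $S$ is $x_S$. A minimum over the empty set is $+\infty$, a maximum over it is $-\infty$, and $(+\infty)+(-\infty)=+\infty$.

Consider the system and safe set
$$\dot x=f(x)+g(x)u,\qquad \mathcal C=\{x\in\mathbb R^n: h_i(x)\ge0,\ i\in\mathcal I\},$$
where $u\in\mathbb U\subseteq\mathbb R^m$, $\mathcal I=\{1,\dots,N\}$, $f$ and $g$ are locally Lipschitz, and the $h_i$ are continuously differentiable. As in the algorithm of [1], extended class $\mathcal K$ functions $\alpha_i$ are given. Put
$$\psi_i(x,u)=L_fh_i(x)+L_gh_i(x)u+\alpha_i(h_i(x)),\qquad c(x)=\sup_{u\in\mathbb U}\min_{i\in\mathcal I}\psi_i(x,u).$$

**Definition 1.** The CBFs are *robustly compatible* with level $\eta>0$ if, for every $x$ in some open set containing $\mathcal C$, there is $u\in\mathbb U$ with $\psi_i(x,u)\ge\eta$ for all $i$. A state $x\in\mathcal C$ with $c(x)<0$ is *incompatible*.

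**Assumption 1.** $\mathcal C$ is nonempty and lies in a known compact box $X$ with sides of length at most $R$. The functions $h_i$, $L_gh_i$ and $L_fh_i+\alpha_i\circ h_i$ have known bounds and Lipschitz constants on $X$.

**Assumption 2.** $\mathbb U$ is nonempty, closed and convex. Except in Theorem 1, item 4, it is also bounded.

Let $L>0$ be a common Lipschitz constant on $X$ of all $h_i$ and all $\psi_i(\cdot,u)$, $u\in\mathbb U$. Then $c$ is $L$-Lipschitz on $X$. For $\delta\in\mathbb R$ define
$$\mathcal C_\delta=\{x\in X:h_i(x)\ge-\delta,\ i\in\mathcal I\}.$$
By continuity, $c\ge\epsilon>0$ on $\mathcal C$ implies robust compatibility with every level in $(0,\epsilon)$.

**Definition 2.** A *decomposition* consists of a tree $T$, a splitting $u=(u_t)_{t\in T}$ into possibly empty blocks with $\mathbb U=\prod_t\mathbb U_t$, and sets $S_t\subseteq\{1,\dots,n\}$ and $P_t,E_t\subseteq\mathcal I$. The set $\mathcal I$ is the disjoint union of $E=\bigcup_tE_t$ and the sets $P_t$, and the following hold.

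1. For a *private* index $i\in P_t$, $\psi_i$ depends only on $(x_{S_t},u_t)$.
2. For a *shared* index $i\in E$, $\psi_i=\sum_t\psi_{i,t}(x_{S_t},u_t)$. Each $\psi_{i,t}$ is continuous, affine in $u_t$, and zero unless $i\in E_t$.
3. Each $i$ has a node $t(i)$ with $i\in P_{t(i)}\cup E_{t(i)}$ such that $h_i$ depends only on $x_{S_{t(i)}}$.
4. The nodes whose $S_t$ contains a given state index form a nonempty subtree. So do the nodes whose $E_t$ contains a given $i\in E$.

Its *widths* are $w=\max_t|S_t|$ and $s=\max_t|E_t|$.

Let $M_{i,t}=\max_{X\times\mathbb U}|\psi_{i,t}|$. Let $M>0$ be a known constant with $|\psi_i|\le M$ on $X\times\mathbb U$ for all $i$, and $\sum_tM_{i,t}\le M$ for $i\in E$. Two shared indices $i,i'$ are *neighbors* if $i=i'$ or if $M_{i,t}M_{i',t}>0$ for some $t$. Let $d\ge2$ bound the number of neighbors of any index. Both $L$ and $M$ concern one CBF at a time, so they need not grow with the system.

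Every instance has the one-node decomposition, with all indices private, $w=n$ and $s=0$.

Networks have better ones. Suppose each agent has its own input set and boundedly many states and CBFs, and that $h_i$ and $\psi_i$ involve only the owner of $i$ and its neighbors in a graph of bounded degree and treewidth. Take a tree decomposition of this graph and assign each agent to a bag containing it. Let $S_t$ and $E_t$ collect the states and CBFs of the agents within graph distance two of bag $t$. Put each input term of $\psi_i$ at the node of that input, and the remaining term at the node of the owner. Then $w,s,d$ are bounded and $|T|$ is linear in the number of agents.

## III. Proposed solutions

### A. Sampling the multipliers

Infeasibility at a state is certified by a weighted sum of the CBF conditions. The weights may span many orders of magnitude, and rounding errors at different nodes add up. We first show that a finite set of weights, with a size bound independent of $N$, nevertheless suffices.

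For $0<\epsilon\le M$, define
$$\beta=\frac{\epsilon}{4M},\qquad H=\min\Big\{\frac{\ln d}{\beta},\ \ln\frac N\beta\Big\},$$
$$\Lambda_\epsilon=\{0\}\cup\{(1+\beta)^j: j\in\mathbb Z_{\ge0},\ (1+\beta)^j\le e^H\}.$$
Since $\ln(1+\beta)\ge\beta/2$,
$$|\Lambda_\epsilon|\le Q(\epsilon):=2+\min\Big\{\frac{32M^2}{\epsilon^2}\ln d,\ \frac{8M}{\epsilon}\ln\frac{4NM}{\epsilon}\Big\}.\tag{1}$$

**Proposition 1.** Fix $x\in X$ and nonempty compact sets $\mathbb V_t\subseteq\mathbb U_t$. For $\lambda\in\mathbb R^E_{\ge0}$ let
$$\sigma_t(\lambda)=\max_{u_t\in\mathbb V_t}\sum_{i\in E}\lambda_i\psi_{i,t}(x_{S_t},u_t),\qquad\sigma=\sum_t\sigma_t.$$
If $\|\lambda\|_1=1$, there is a nonzero $\mu\in\Lambda_\epsilon^E$ with $\sigma(\mu)/\|\mu\|_1\le\sigma(\lambda)+\epsilon$.

*Proof.* Each $\sigma_t$ is positively homogeneous, and
$$|\sigma_t(\nu)-\sigma_t(\nu')|\le\sum_iM_{i,t}|\nu_i-\nu_i'|.\tag{2}$$
Thus $\sigma$ is $M$-Lipschitz for the $\ell_1$ norm. The ratio $\gamma(\nu)=\sigma(\nu)/\|\nu\|_1$ therefore satisfies
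$$|\gamma(\nu)-\gamma(\nu')|\le2M\|\nu-\nu'\|_1/\|\nu\|_1\tag{3}$$
for nonzero $\nu,\nu'\ge0$.

We claim that there is a nonzero $\nu\ge0$ with $\gamma(\nu)\le\sigma(\lambda)+2M\beta$ whose positive entries differ by a factor of at most $e^H$. If $H=\ln(N/\beta)$, set the entries of $\lambda$ below $\beta/N$ to zero and apply (3).

Otherwise $H=\beta^{-1}\ln d$. Draw $\xi$ uniformly from $[0,H)$ and divide $(0,\infty)$ into the bands $[e^{\xi+jH},e^{\xi+(j+1)H})$, $j\in\mathbb Z$. Let $\lambda^j$ keep the entries of $\lambda$ in band $j$ and be zero elsewhere, so that $\lambda=\sum_j\lambda^j$. Let $\bar\lambda_i$ be the largest entry of $\lambda$ among the neighbors of $i$. Call $i$ *cut* if $\lambda_i>0$ and $\lambda_i,\bar\lambda_i$ lie in different bands. This has probability at most $H^{-1}\ln(\bar\lambda_i/\lambda_i)$. Jensen's inequality and $\sum_i\bar\lambda_i\le d$ give
$$\mathbb E\sum_{i\text{ cut}}\lambda_i\le\frac1H\sum_{i:\lambda_i>0}\lambda_i\ln\frac{\bar\lambda_i}{\lambda_i}\le\frac{\ln d}{H}=\beta.$$
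Fix a $\xi$ for which the cut indices have total weight at most $\beta$.

Consider a node $t$ and the indices with $\lambda_iM_{i,t}>0$. These are neighbors of one another, so all of them outside their highest occupied band $j_t$ are cut. Use (2) to compare $\lambda^{j_t}$ with $\lambda$, and every other $\lambda^j$ with $0$. This yields
$$\sum_j\sigma_t(\lambda^j)\le\sigma_t(\lambda)+2\sum_{i\text{ cut}}M_{i,t}\lambda_i,$$
which holds trivially if there are no such indices. Summing over $t$ gives $\sum_j\sigma(\lambda^j)\le\sigma(\lambda)+2M\beta$. Since $\sum_j\|\lambda^j\|_1=1$, some nonzero $\nu=\lambda^j$ satisfies the claim.

Finally, scale $\nu$ so that its smallest positive entry is $1$, and round its positive entries down to powers of $1+\beta$. The result $\mu$ lies in $\Lambda_\epsilon^E$, and $\|\nu-\mu\|_1\le\beta\|\nu\|_1$. By (3), $\gamma(\mu)\le\sigma(\lambda)+4M\beta=\sigma(\lambda)+\epsilon$. ∎

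We search over the samples with the following classical procedure [12].

**Proposition 2.** Let each node $t$ of a tree $T$ carry a bag of variables, a finite list $\Omega_t$ of assignments to that bag, and a function $\phi_t:\Omega_t\to\mathbb R\cup\{-\infty\}$. Suppose the bags containing any given variable form a subtree. Call a joint assignment *admissible* if its restriction to every bag is listed. Then the minimum of $\sum_t\phi_t$ over admissible assignments, and a minimizer if one exists, can be found with $O(|T|\max_t|\Omega_t|)$ table operations.

*Proof.* Root the tree and work upward. At node $t$, add the tables received from the children to $\phi_t$. For each assignment to the variables shared with the parent, send the minimum of this sum over the matching elements of $\Omega_t$. Missing entries count as $+\infty$. Different branches below $t$ share only variables in the bag of $t$. By induction, each table is therefore the conditional minimum over its branch. The root gives the overall minimum, and backtracking gives a minimizer. ∎

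### B. Proposed verification algorithm

Let $\Gamma_\epsilon$ be the set of cell centers obtained by dividing every side of $X$ into $\lceil RL/(2\epsilon)\rceil$ equal parts. Every point of $X$ is within $\epsilon/L$ of $\Gamma_\epsilon$. We only ever list the projections of this grid to the coordinates $S_t$.

For a level $\tau$, define the *local programs*
$$\mathbb V_t(x)=\{u_t\in\mathbb U_t:\psi_i(x_{S_t},u_t)\ge\tau,\ i\in P_t\},$$
$$\phi_t(x_{S_t},\mu_{E_t})=\max_{u_t\in\mathbb V_t(x)}\sum_{i\in E_t}\mu_i\psi_{i,t}(x_{S_t},u_t)-\tau\sum_{i\in E:\,t(i)=t}\mu_i.\tag{4}$$
These are convex programs, and they are linear when $\mathbb U_t$ is a polytope.

**Algorithm 1** `Test`$(\tau,\delta,\epsilon)$

1. For each $t$, let $\Omega_t$ list the pairs $(x_{S_t},\mu_{E_t})$ with $x\in\Gamma_\epsilon$, $\mu\in\Lambda_\epsilon^E$, and $h_i(x)\ge-\delta$ for all $i$ with $t(i)=t$.
2. Evaluate (4) on every $\Omega_t$, and minimize $\Phi=\sum_t\phi_t$ by Proposition 2.
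3. If the minimum is negative, **return** the state $\hat x$ of a minimizer. Otherwise **return** `Pass`.

**Proposition 3.** Let $0<\epsilon\le M$. If `Test`$(\tau,\delta,\epsilon)$ returns $\hat x$, then $\hat x\in\mathcal C_\delta$ and $c(\hat x)<\tau$. If it returns `Pass`, then $c\ge\tau-2\epsilon$ on $\mathcal C_{\delta-\epsilon}$.

*Proof.* The admissible assignments form the set $(\Gamma_\epsilon\cap\mathcal C_\delta)\times\Lambda_\epsilon^E$. If $c(\hat x)\ge\tau$, some $u\in\mathbb U$ has $\psi_i(\hat x,u)\ge\tau$ for all $i$. Then $u_t\in\mathbb V_t(\hat x)$ for all $t$, and
$$\Phi(\hat x,\mu)\ge\sum_{i\in E}\mu_i\big(\psi_i(\hat x,u)-\tau\big)\ge0$$
for every $\mu\ge0$. This proves the first statement.

For the second, suppose $x\in\mathcal C_{\delta-\epsilon}$ has $c(x)<\tau-2\epsilon$. A nearest grid point $\hat x$ lies in $\mathcal C_\delta$ and has $c(\hat x)<\tau-\epsilon$. If some $\mathbb V_t(\hat x)$ is empty, then $\Phi(\hat x,0)=-\infty$.

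Otherwise $\mathbb V=\prod_t\mathbb V_t(\hat x)$ is nonempty, compact and convex. On $\mathbb V$ all private conditions are at least $\tau>c(\hat x)$. Hence $E\ne\emptyset$ and $\max_{u\in\mathbb V}\min_{i\in E}\psi_i(\hat x,u)\le c(\hat x)$. The minimax theorem gives $\lambda\ge0$ with $\|\lambda\|_1=1$ and $\sigma(\lambda)<\tau-\epsilon$. Proposition 1 then gives $\mu\in\Lambda_\epsilon^E$ with $\Phi(\hat x,\mu)=\sigma(\mu)-\tau\|\mu\|_1<0$. In both cases the test does not pass. ∎

**Algorithm 2** `NetworkChecking`

For $\epsilon=M,M/2,M/4,\dots$:

1. If `Test`$(3\epsilon,2\epsilon,\epsilon)$ returns `Pass`, **return** `True`.
2. If `Test`$(0,0,\epsilon)$ returns a state $\hat x$, **return** `False` and $\hat x$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let a decomposition be given.

1. If Algorithm 2 returns `True`, then $c\ge\epsilon$ on $\mathcal C_\epsilon$, so the CBFs are robustly compatible. If it returns `False`, then $\hat x\in\mathcal C$ is incompatible.

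2. Suppose that for some $\eta\in(0,M]$, which need not be known, either

   (a) $c\ge\eta$ on $\mathcal C_\eta$, or

   (b) $c(x)\le-\eta$ for some $x\in\mathcal C_{-\eta}$.

   Then Algorithm 2 terminates after at most
$$4\,|T|\Big(\frac{6M+3RL}{\eta}\Big)^{w}Q(\eta/6)^{s}\tag{5}$$
   local programs and a proportional number of table operations. For fixed $w,s,d,L,M,R$, this is $O(|T|\,\eta^{-w-2s})$. Such an $\eta$ exists whenever $c>0$ on $\mathcal C$, and whenever some incompatible state has all $h_i>0$.

3. For any $\epsilon\in(0,M]$, $O(1+\log(M/\epsilon))$ calls of Algorithm 1 at accuracy $\epsilon$ produce a number $\underline c$ and a state $\hat x\in\mathcal C_{2\epsilon}$ with
$$c\ge\underline c\ \text{ on }\mathcal C_\epsilon,\qquad c(\hat x)<\underline c+3\epsilon.$$

4. If $\mathbb U$ is unbounded, fix $u^0\in\mathbb U$. In iteration $j=0,1,\dots$, run only Step 1, with $\epsilon=2^{-j}$, the input set $\{u\in\mathbb U:\|u-u^0\|_\infty\le2^j\}$, and constants $L$ and $M\ge1$ valid for that set. This variant returns `True` if and only if $c>0$ on $\mathcal C$, and the CBFs are then robustly compatible.

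*Proof.* Item 1 is Proposition 3 applied to the two tests.

For item 2, suppose an iteration ends without an answer. By Proposition 3, some state in $\mathcal C_{2\epsilon}$ has $c<3\epsilon$, and $c\ge-2\epsilon$ on $\mathcal C_{-\epsilon}$. If $\epsilon\le\eta/3$, the first fact contradicts (a) and the second contradicts (b). Hence the algorithm stops, and every executed iteration has $\epsilon>\eta/6$.

Since $\lceil RL/(2\epsilon)\rceil\le(M+RL/2)/\epsilon$, an iteration solves at most
$$2|T|\big((M+RL/2)/\epsilon\big)^wQ(\eta/6)^s$$
programs. Summing this geometric series gives (5), and (1) gives the stated order.

If (a) fails for all small $\eta$, there are states $x_j\in\mathcal C_{1/j}$ with $c(x_j)<1/j$. A limit point lies in $\mathcal C$ and has $c\le0$. So $c>0$ on $\mathcal C$ implies (a) for some $\eta$. An incompatible state with all $h_i>0$ satisfies (b) for small $\eta$.

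For item 3, use `Test`$(\tau,2\epsilon,\epsilon)$. Since $|c|\le M$ and $\mathcal C\ne\emptyset$, it passes at $\tau=-M$ and returns a state at $\tau=M+3\epsilon$. Bisection finds a level $\tau_-$ at which it passes and a level $\tau_+\le\tau_-+\epsilon$ at which it returns a state $\hat x$. Take $\underline c=\tau_--2\epsilon$ and apply Proposition 3.

For item 4, shrinking the input set cannot increase $c$, so `True` is correct by item 1. Conversely, let $c>0$ on $\mathcal C$. Each $x\in\mathcal C$ has a neighborhood on which a single input keeps all $\psi_i$ above a positive constant. Finitely many of these neighborhoods cover $\mathcal C$, and by compactness they cover $\mathcal C_\eta$ for small $\eta$. For large $j$, the truncated set contains the corresponding inputs, so (a) holds with an $\eta$ independent of $j$. Step 1 passes as soon as also $2^{-j}\le\eta/3$. ∎

### C. Lattice networks

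The width of a grid grows with its size, so Theorem 1 alone does not give a linear cost there.

**Definition 3.** A *lattice network* has a finite set of agents $\mathcal A\subset\mathbb Z^D$, among which the states, inputs and CBFs are partitioned. Each agent $v$ owns at most $\kappa$ of each, and $\mathbb U=\prod_v\mathbb U_v$. Each $\psi_i$ depends only on the states and inputs of agents within distance one of its owner $v(i)$.

In this subsection $M$ need only bound the $|\psi_i|$. Write $\psi_i=b_i(x)+\sum_vA_{i,v}(x)u_v$. For a level $\tau$, put
$$F_v(x,\lambda)=\sum_{i:\,v(i)=v}\lambda_i(b_i(x)-\tau)+\max_{u_v\in\mathbb U_v}\sum_i\lambda_iA_{i,v}(x)u_v.\tag{6}$$
This involves only the states and multipliers within distance two of $v$, and
$$F(x,\lambda):=\sum_vF_v(x,\lambda)=\max_{u\in\mathbb U}\sum_i\lambda_i\big(\psi_i(x,u)-\tau\big).\tag{7}$$

Sampling all variables at the same precision would put an extra factor $\log(1/\epsilon)$ in the exponent below. We avoid it by sampling coarsely on large separators, which any given agent is unlikely to meet.

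**Theorem 2.** Fix $D\ge2$ and $\kappa,L,M,R$. For a lattice network satisfying Assumptions 1 and 2, and $\epsilon\in(0,M]$, a deterministic algorithm finds $\underline c$ and $\hat x\in X$ with
$$\underline c\le\min_Xc\le c(\hat x)\le\underline c+\epsilon.$$
It uses $|\mathcal A|\exp(O(\epsilon^{-(D-1)}))$ evaluations of (6) and table operations. In particular, if $c\ge\eta>0$ on $X$, the choice $\epsilon=\eta/2$ verifies robust compatibility at cost $|\mathcal A|\exp(O(\eta^{-(D-1)}))$.

*Proof.* Let $K_1=8D(3^DLR+3\kappa M)$, and let $k$ be the least power of two with $(4DM+2K_1)/k\le\epsilon/2$. For $\tau\in[-M,2M]$, we construct a test that either returns $\hat x\in X$ with $c(\hat x)<\tau$, or passes and guarantees $c\ge\tau-\epsilon/2$ on $X$. Such a test passes at $-M$ and returns a state at $2M$. Bisection down to an interval of length $\epsilon/2$ then proves the theorem.

For a shift $\zeta\in\{0,\dots,k-1\}^D$ and $\ell\in\{1,2,4,\dots,k\}$, let $\Pi_\ell$ be the partition of $\mathbb Z^D$ into the cubes $\zeta+\ell z+\{0,\dots,\ell-1\}^D$, $z\in\mathbb Z^D$. These partitions are nested.

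*Step 1: localization.* A *window* $W$ is a lattice cube of side $k$ whose agents own a nonempty set $\mathcal I_W$ of CBFs. There are at most $|\mathcal A|k^D$ windows. Let $c_W(x)=\max_{u\in\mathbb U}\min_{i\in\mathcal I_W}\psi_i(x,u)$. We claim that
$$\min_Wc_W(x)\le c(x)+4DM/k.\tag{8}$$

For each shift, define $u^\zeta\in\mathbb U$ by giving the agents in each window of $\Pi_k$ their blocks of an optimizer for that window. Other agents take any admissible input. If the ball of radius one around $v(i)$ lies in a single cube of $\Pi_k$, then $\psi_i(x,u^\zeta)\ge\min_Wc_W(x)$. This fails for at most a fraction $2D/k$ of the shifts, and the shortfall is then at most $2M$. The average of the $u^\zeta$ lies in $\mathbb U$ and $\psi_i$ is affine in $u$, which proves (8).

*Step 2: the test.* Fix a window $W$ and, independently, a shift $\zeta$. Let $W^+$ be the set of sites within distance one of $W$. The variables are the states owned in $W^+$ and the multipliers indexed by $\mathcal I_W$. Set all other multipliers to zero and fix the other states arbitrarily within $X$.

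The *level* $\operatorname{lev}(v)$ of a site is the largest $\ell$ for which the ball of radius two around $v$ meets more than one cube of $\Pi_\ell$. Put $\delta_v=(\operatorname{lev}(v)/k)^2$. A state coordinate at $v$ ranges over the midpoints of $1/\delta_v$ equal parts of its side of $X$. A multiplier at $v$ ranges over the nonnegative integer multiples of $\delta_vk^{-D}$.

Form a tree from the cubes of $\Pi_1,\dots,\Pi_k$ that meet $W^+$, ordered by inclusion, with an extra root above those of side $k$. Give each node a *threshold*: $1$ for a leaf, $\ell$ for a cube of side $2\ell$, and $k$ for the root. The bag of a node with threshold $\ell$ consists of the variables at sites of level at least $\ell$ within distance two of its cube. For the root there is no distance condition. The list $\Omega$ of the node contains the assignments whose multipliers in the bag sum to at most $32Dk/\ell^2$.

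A variable at a site of level $\ell$ occurs exactly in the cubes of side at most $2\ell$ within distance two of the site, and also in the root if $\ell=k$. If $\ell<k$, only one cube of side $2\ell$ is that close, and the other cubes are joined to it through their ancestors. If $\ell=k$, they are joined through the root. The subtree condition of Proposition 2 therefore holds.

Attach $F_v$ to the leaf $\{v\}$, whose bag contains all its variables, and zero to the remaining nodes. The terms $F_v$ with $v\notin W^+$ vanish. The test minimizes $F$ by Proposition 2 for every pair $(W,\zeta)$. If a negative value occurs, it returns the corresponding state $\hat x$, and (7) shows that $c(\hat x)<\tau$. Otherwise it passes.

*Step 3: rounding.* Suppose $c(x)<\tau-\epsilon/2$ for some $x\in X$. By (8) and the minimax theorem, there are a window $W$ and $\lambda\ge0$ supported on $\mathcal I_W$ with
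$$\|\lambda\|_1=1,\qquad F(x,\lambda)=c_W(x)-\tau<-2K_1/k.$$
For a uniformly random shift, $\Pr(\operatorname{lev}(v)\ge\ell)\le4D/\ell$. Summing over powers of two,
$$\mathbb E\,\delta_v\le\sum_\ell\frac{4D}{\ell}\cdot\frac{\ell^2}{k^2}\le\frac{8D}{k}.$$
Round $x$ to the nearest allowed $\hat x$, and round $\lambda$ down to allowed values $\mu$. By (7) and $|\psi_i-\tau|\le3M$, we have $F(\hat x,\mu)\le F(x,\lambda)+Z$, where
$$Z=LR\sum_i\lambda_i\sum_{v:\|v-v(i)\|_\infty\le1}\delta_v+3Mk^{-D}\sum_{i\in\mathcal I_W}\delta_{v(i)}.$$
Since $|\mathcal I_W|\le\kappa k^D$, we get $\mathbb EZ\le K_1/k$. Thus $\Pr(Z>2K_1/k)\le1/2$.

Let $Y_\ell$ be the total weight of $\lambda$ at sites of level at least $\ell$. Then $\mathbb EY_\ell\le4D/\ell$, so $\Pr(Y_\ell>32Dk/\ell^2)\le\ell/(8k)$. These probabilities sum to less than $1/4$. Hence some shift has $Z\le2K_1/k$ and $Y_\ell\le32Dk/\ell^2$ for all $\ell$. For this shift, $(\hat x,\mu)$ is admissible and $F(\hat x,\mu)<0$, so the test does not pass.

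*Step 4: cost.* The sites of a bag with threshold $\ell$ lie in a cube of side $6\ell$. Each of them has a coordinate in one of at most four residue classes modulo $\ell$, determined by that coordinate of $\zeta$. The bag therefore has at most $n_\ell=24D\kappa(6\ell)^{D-1}$ state variables, and at most that many multipliers.

Each state variable has at most $(k/\ell)^2$ values. Each multiplier is an integer multiple of $(\ell/k)^2k^{-D}$, and these integers sum to at most
$$J=32D(k/\ell)^{D+3}\ell^{D-1}\le(k/\ell)^{D+3}n_\ell.$$
There are at most $\binom{J+n_\ell}{n_\ell}\le\big(e(1+J/n_\ell)\big)^{n_\ell}$ such integer vectors. Consequently
$$\ln|\Omega|\le n_\ell\big(2+(D+5)\ln(k/\ell)\big)=O(k^{D-1}),$$
because $1+\ln(k/\ell)\le(k/\ell)^{D-1}$ for $D\ge2$. There are at most $|\mathcal A|k^{2D}$ pairs $(W,\zeta)$, and each tree has $O(k^D)$ nodes. Since $k=O(1/\epsilon)$, the bound follows. ∎

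### D. Optimality

In *gap 3-SAT* with constants $\theta>0$ and $\Delta$, a formula has $K$ nonempty clauses of at most three literals, and each variable occurs at most $\Delta$ times. One must distinguish satisfiable formulas from those in which every assignment violates at least $\theta K$ clauses. For suitable constants this is NP-hard [21], [22]. Gap-ETH [23], [24], in the bounded-occurrence form given by the reduction of [22], asserts that for suitable constants it cannot be solved in time $2^{o(K)}$.

**Theorem 3.** Consider rational instances with linear dynamics, affine $h_i$, identity functions $\alpha_i$, and boxes $\mathcal C=X$ and $\mathbb U$. Given $\eta$, the task is to distinguish $\min_Xc\ge\eta$ from $\min_Xc\le-\eta$.

1. Assume Gap-ETH. For every $D\ge2$ there are constants $\kappa,L,M,R$ such that no deterministic algorithm solves this task on the corresponding lattice networks in time $|\mathcal A|^{O(1)}\exp(o(\eta^{-(D-1)}))$.
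2. Without the lattice restriction, the task is coNP-hard for a fixed $\eta>0$. This holds even when absolute constants bound $L,M,R$, the number of variables in each $\psi_i$, and the number of $\psi_i$ containing each variable.

*Proof.* Take a gap 3-SAT formula, with $\theta\le1$ rational. Suppose we have an integer $\ell\ge1$, a constant $\rho$, and an oriented graph of bounded degree on the clauses with the following property. Here $\operatorname{div}$ denotes net outflow.

> (F) For every $\omega\in[-1,1]^K$ with zero sum, there is an edge flow $q$ with $\|q\|_\infty\le\rho$ and $\operatorname{div}q=\omega/\ell$.

We build an instance with $\eta=\theta/(16\ell)$, and choose the graph afterwards.

*Construction.* Give each Boolean variable a state $y_b\in[0,1]$. For an occurrence $o$ of that variable, let $r_o(y)=1-y_b$ if the literal is positive and $r_o(y)=y_b$ otherwise.

The inputs are the flows $q_e\in[-\rho,\rho]$, one input $p_a\in[-1,1]$ per clause $a$, and inputs $p_{o,0},\dots,p_{o,\ell-1}\in[-1,1]$ per occurrence. If $o$ belongs to $a$, write $p_{o,\ell}=p_a$. Let $\chi_i(y,u)$ run through the affine functions
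$$r_o(y)-p_{o,0},\qquad p_{o,j-1}-p_{o,j}\ \ (1\le j\le\ell),\qquad\frac{p_a-\theta/4}{\ell}+(\operatorname{div}q)_a.\tag{9}$$
There is a constant integer $B$ with $|\chi_i|\le B-1$. Add a state $z_i$ for each $\chi_i$, and set
$$\dot y_b=\tfrac12-y_b,\qquad\dot z_i=-z_i+\chi_i(y,u).$$
The drift matrix is invertible, so a translation of the state makes this system linear.

Take the CBFs $y_b$, $1-y_b$, $z_i$ and $B-z_i$. Their conditions $\psi$ are $\frac12$, $\frac12$, $\chi_i$ and $B-\chi_i\ge1$, respectively. Thus $L=1$, $M=2B$ and $R=B$ are valid, and only the conditions (9) can fall below $\eta$.

*Unsatisfiable case.* Fix $y$. Let $r_a=\min_{o\in a}r_o(y)\in[0,1]$, and let $\bar r$ be the mean of the $r_a$. Rounding $y$ gives an assignment that violates at least $\theta K$ clauses, each with $r_a\ge1/2$. Hence $\bar r\ge\theta/2$.

Choose $p_{o,j}=r_a-(j+1)\eta$ for $o\in a$ and $0\le j\le\ell$. These inputs are admissible, because $(\ell+1)\eta\le\theta/8$. By (F), choose $q$ with $(\operatorname{div}q)_a=(\bar r-r_a)/\ell$. The first two families in (9) are then at least $\eta$. The third equals
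$$\frac{\bar r-(\ell+1)\eta-\theta/4}{\ell}\ge\frac{\theta}{8\ell}=2\eta.$$
Therefore $c\ge\eta$ on $X$.

*Satisfiable case.* Let $y$ be a satisfying Boolean assignment, so that each clause has an occurrence with $r_o(y)=0$. If all functions in (9) were at least $-\eta$, the chain of that occurrence would give $p_a\le(\ell+1)\eta\le\theta/8$. Divergences sum to zero, so the third family would have mean at most $-\theta/(8\ell)=-2\eta$. This is a contradiction, and hence $\min_Xc\le-\eta$.

*Item 1.* Add unit clauses on new variables until $K=k^{D-1}$ for an integer $k$. This changes $K$ and $\theta$ by bounded factors. Identify the clauses with the vertices of the grid graph $G$ on $\{1,\dots,k\}^{D-1}$, and let $\ell=(2D-3)k$.

To check (F), average $\omega/\ell$ along the lines of each coordinate direction in turn. Averaging does not increase the maximum norm, and the final vector is zero. On each line, the change is the divergence of its partial sums, which are at most $2k/\ell\le2$ in magnitude. Different directions use different edges, so (F) holds with $\rho=2$.

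Take $\mathcal A=G\times\{0,\dots,\ell\}$. Place clause $a$ at $(a,\ell)$, and place the at most $3K$ Boolean variables in layer $0$, at most three per site. The occurrences form a bipartite multigraph of degree at most $3\Delta$ between these two layers. By König's edge coloring theorem it splits into $3\Delta$ matchings. Extend each matching to a permutation of $G$.

Any permutation of $G$ can be carried out in $(2D-3)k$ rounds, each of which swaps disjoint pairs of adjacent vertices. This follows from the constructive routing bounds of [25]: a path on $k$ vertices needs at most $k$ rounds, and a Cartesian product satisfies $rt(G_1\times G_2)\le2\,rt(G_1)+rt(G_2)$, where $rt$ is the worst-case number of rounds.

Place $p_{o,j}$ in layer $j$, at the position that $o$ reaches after $j$ rounds. Place each flow at an endpoint of its edge. Place each $z_i$ and its two CBFs with the last input $p$ appearing in $\chi_i$, and the CBFs of $y_b$ with $y_b$. Every site now owns boundedly many objects, and every condition involves only sites within distance one.

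This is a lattice network, built in polynomial time, with $|\mathcal A|=O(k^D)$ and $\eta^{-(D-1)}=\Theta(K)$. The excluded running time would solve gap 3-SAT in time $2^{o(K)}$.

*Item 2.* Pad $K$ to a square and take $\ell=1$. The explicit expanders of [26] have bounded degree, and there is a constant $\rho$ such that every vertex set $S$ has at least $\min(|S|,K-|S|)/\rho$ boundary edges. A vector $\omega$ as in (F) satisfies $|\sum_{a\in S}\omega_a|\le\min(|S|,K-|S|)$. Thus no cut is overloaded, and the max-flow min-cut theorem gives (F). The instance has $\eta=\theta/16$ and the stated sparsity. ∎

## IV. Discussions

### A. Relation to grid refinement

With $X$ chosen as the bounding box of [1], the termination hypothesis of [1, Theorem 1] implies condition (a). Theorem 1 above needs positivity of $c$ only on $\mathcal C$, and verification no longer needs a bounded input set. For bounded input sets it also guarantees falsification under (b), places the counterexample inside $\mathcal C$, and complements the upper estimate of the robustness level with a lower one.

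With the one-node decomposition, (5) has the order $\eta^{-n}$ of a uniform grid. On an unstructured instance, the local refinement of [1] may use fewer samples than our uniform one.

### B. Computational concerns

Like [1], we assume that local programs are solved exactly. They are independent of one another and can run in parallel. On the rational instances of Theorem 3, each operation in Theorem 2 has polynomial bit cost. The two theorems therefore match up to the constant in the exponent and polynomial factors. That constant is large, so Theorem 2 is a statement about complexity and not yet a practical procedure.

### C. Scope

Theorem 2 works on the whole box $X$. Its state $\hat x$ falsifies compatibility only if $\hat x\in\mathcal C$ and $c(\hat x)<0$. Algorithm 2 need not terminate if $\min_{\mathcal C}c=0$.

Falsification refers to the given $\alpha_i$. The negative instances of Theorem 3, however, stay incompatible for every choice of $\alpha_i$. At $z=0$ the CBFs $z_i$ vanish, so their conditions equal (9) whatever the $\alpha_i$ are.

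## V. Case studies

The following examples are worked analytically.

**Example 1.** Consider a chain of $n\ge2$ storage units connected by bounded flows,
$$\dot x_j=ax_j+u_j-u_{j+1},\qquad u\in[-1,1]^{n+1},\qquad a\ge0.$$
Let $h_j=1-x_j^2$, $\alpha_j(v)=8v$ and $X=\mathcal C=[-1,1]^n$. Then
$$\psi_j=-2ax_j^2+2x_j(u_{j+1}-u_j)+8(1-x_j^2).$$
The increments $u_{j+1}-u_j=2x_j/n$ have total variation at most $2$, so they can be realized in $\mathbb U$. They give $\psi_j\ge4/n-2a$. At $x=(1,\dots,1)$, the mean of the $\psi_j$ is at most $4/n-2a$ for every input. Hence $\min_{\mathcal C}c=4/n-2a$.

Take a path with nodes $t=1,\dots,n+1$, blocks $u_t$, and $S_t=E_t=\{t-1,t\}\cap\{1,\dots,n\}$. Here $w=s=2$. For $a=1/n$, condition (a) holds with $\eta=2/n$. By (5) and the second bound in (1), Algorithm 2 returns `True` after $O(n^5\log^2n)$ scalar programs, each solvable in closed form.

In comparison, each program in [1, Algorithm 2] certifies a cube of side at most $2c(x)/L_b$, where $L_b\ge16$ is the Lipschitz constant of $\psi_j(\cdot,0)$. Since $c(x)\le\max_v(4|v|+8-8v^2)=17/2$, this side is at most $17/16$. Comparing volumes shows that at least $(32/17)^n$ programs are needed to cover $\mathcal C$.

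**Example 2.** Now let $a=3/n$. Any set of fewer than $2n/3$ of the CBFs splits into subchains that use disjoint inputs. By the formula above, each subchain has a positive margin, so no check on such a subset reveals a problem.

The whole chain is nevertheless incompatible. At the state with $x_j=\sqrt{1-1/(16n)}$ for all $j$, the mean of the $\psi_j$ is at most $-1/n$ for every input. Condition (b) holds with $\eta=1/(16n)$, and Algorithm 2 returns `False` after $O(n^5\log^2n)$ scalar programs.

## VI. Conclusions

We have given a compatibility test whose cost is governed by the interconnection structure and the margin. For uniformly bounded local data, it is linear in the network size and polynomial in $1/\eta$ when the degree and treewidth are bounded. On $D$-dimensional lattices with a margin on a bounding box, the cost per agent is $\exp(O(\eta^{-(D-1)}))$, which is optimal under Gap-ETH.

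Open questions include the best exponent of $1/\eta$ in (5), and which coupled safe sets allow the bounding box in Theorem 2 to be replaced by $\mathcal C$.
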